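# The Exact Width of Stable Lifting for Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lifting framework builds an invariant of many copies of a representation by applying a known invariant to a few linear combinations of the copies. For a finite group, one combination at a time is enough to obtain a bi-Lipschitz embedding. We determine exactly how many are needed for every real or complex representation of every compact group. The answer is an integer $\varphi$, the Frenet length, which is read off from the Lie algebra action. When there are at least $\varphi$ copies, every lift of width less than $\varphi$ is unstable, regardless of the number of parameters. At width $\varphi$, generic lifts are bi-Lipschitz on any given invariant semi-algebraic set, and linearly many Gaussian parameters give distortion bounded independently of the number of copies. The Frenet length never exceeds the dimension of the representation, so Weyl's polarization theorem has a metric version with Weyl's own threshold. It is also bounded in terms of the group alone. Width $m$ suffices for every real representation of $O(m)$ and every complex representation of $U(m)$, and this is sharp.

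**Keywords:** group invariance; compact groups; bi-Lipschitz embeddings; polarization; moving frames

## 1. Introduction

When a group $G$ acts isometrically on a space of signals, signals should be compared by the distance between their orbits. A bi-Lipschitz invariant replaces this distance, up to a bounded factor, by a Euclidean one. The construction of such invariants, and of small orbit-separating families, has received much attention [1–4].

The signal space often consists of many copies of one representation $V$. The copies may be the points of a configuration, the radial shells of a volume, or the channels of an equivariant network. Classical invariant theory handles this situation by polarization. One starts from an invariant $f$ of $k$ copies and forms the invariants $X\mapsto f(XA)$ of $n$ copies, where $A$ is an $n\times k$ matrix. We call $k$ the *width*. Weyl proved that width $\dim V$ generates all polynomial invariants [5]. For finite groups, width one already preserves orbit separation [6]; see also [7].

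Chen [8] developed a metric form of this construction, the lifting framework, which contains phase retrieval and sorting-based embeddings. For finite groups, that paper shows that sufficiently many generic lifts of width one preserve the bi-Lipschitz property. It poses the extension to compact groups, especially $O(m)$ and $U(m)$, as an open problem.

Two results frame this problem. Balan and Dock [9, Theorem 4.9] showed that width-one lifts are never bi-Lipschitz for the standard action of $U(m)$ with $n>m>1$, although they can be injective. In the positive direction, Anderson [10] proved that for every compact orthogonal group, width $2\dim V$ gives a bi-Lipschitz lift into an $L^2$ space over all orthonormal frames $A$. The loss in distortion is independent of $n$. Whether a smaller width can achieve this is left open in [10, Remark 2.5]. Stability of Gram matrices on structured signal sets is studied in [11].

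### 1.1. Our Contributions

We settle both questions by finding the exact threshold. Let $V$ be a representation over $\mathbb F\in\{\mathbb R,\mathbb C\}$. Its *Frenet length* $\varphi(G,V)$ is the greatest length of a sequence of nonzero vectors $x_1,x_2,\dots$ in which each line $\mathbb Fx_{i+1}$ is tangent at $x_i$ to the orbit of $x_i$ under the stabilizer of $x_1,\dots,x_{i-1}$.

1. **Necessity.** If $k<\min\{n,\varphi\}$, no lift of width $k$ is bi-Lipschitz, even with a continuum of parameters (Theorem 1).
2. **Sufficiency.** Otherwise, $2\dim(\mathcal M/G)+1$ generic parameters give a bi-Lipschitz lift on any given invariant semi-algebraic set $\mathcal M$ (Theorem 2).
3. **Uniform distortion.** At width $k\ge\varphi$, a family of $O(n)$ Gaussian parameters increases the distortion by a factor independent of $n$ (Theorem 3).
4. **Size of the threshold.** We have $\varphi\le\dim_{\mathbb F}V$ and $\varphi\le1+\sqrt{2\dim G}$ (Proposition 1). For example, the threshold for $SO(3)$ is three on real spherical harmonics of every positive degree.

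The theorems allow several blocks, each with its own multiplicity and width.

Some ingredients come from earlier work. Differentiating a family of congruences is Cartan's method of moving frames [12]. Our dimension count follows [3], together with Bröcker's idea of parameterizing the limits of a semi-algebraic family [13]. The reduction of a pair of signals to $2\dim V$ columns comes from [7,10]. The main new step shows that degenerating orbits create no obstructions beyond those measured by $\varphi$ (Lemmas 3 and 4).

### 1.2. Notations

Put $C_{\mathbb F}=\dim_{\mathbb R}\mathbb F$. Representations are finite-dimensional inner product spaces over $\mathbb F$ on which $G$ acts continuously by $\mathbb F$-linear isometries. Only the image of $G$ matters, so we assume that $G$ is a compact Lie group. Its real Lie algebra $\mathfrak g$ acts by skew-adjoint operators.

We write $G_{x_1,\dots,x_i}$ for the subgroup fixing each of $x_1,\dots,x_i$, and $\mathfrak g_{x_1,\dots,x_i}$ for its Lie algebra. The tangent space $\mathfrak gx$ is a real subspace. The largest $\mathbb F$-subspace inside it is denoted by $T_x$, and it is $G_x$-invariant. Orthogonality to a real subspace refers to $\operatorname{Re}\langle\cdot,\cdot\rangle$.

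Elements of $V^n$ are matrices with $n$ columns, $\|\cdot\|$ is the Frobenius norm, and
$$d(X,Y)=\min_{g\in G}\|gX-Y\|.$$
An invariant map is called injective, Lipschitz or bi-Lipschitz if the map it induces on orbits has that property. Its distortion is the ratio of its optimal upper and lower Lipschitz constants.

### 1.3. Outline

Section 2 introduces the construction and the Frenet length. Section 3 states the results. Necessity is proved in Section 4 and sufficiency in Section 5. Section 6 lists what remains open.

## 2. Lifts of Arbitrary Width: Construction and the Frenet Length

### 2.1. A Heuristic Example: Matrix Phase Retrieval

Let $O(m)$ act on $\mathbb R^{m\times n}$ with $m,n\ge2$. A lift of width one records norms $\|X\alpha_j\|$ for finitely many nonzero vectors $\alpha_j$. Choose independent row vectors $\lambda_1,\lambda_2$ with all $\lambda_1\alpha_j\ne0$, and put
$$X=e_1\lambda_1,\qquad Y=X+\eta\,e_2\lambda_2 .$$
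The orbit distance has order $\eta$, but every measurement changes by $O(\eta^2)$. Indeed, $e_2$ is tangent to the orbit of $e_1$, so each $X\alpha_j$ can absorb the perturbation by its own small rotation.

If $m,n\ge3$, width two fails for a similar reason. After $e_1$ has been fixed, the remaining rotations still move $e_2$ towards $e_3$. The Frenet length measures how long this can continue.

### 2.2. The General Lifting Construction

Fix nonzero representations $V_1,\dots,V_L$, not necessarily irreducible, and positive integers $n_\ell,k_\ell$. The ambient space, reduced space and parameter space are
$$\mathcal V=\bigoplus_{\ell=1}^LV_\ell^{n_\ell},\qquad \widehat{\mathcal V}=\bigoplus_{\ell=1}^LV_\ell^{k_\ell},\qquad \mathcal P=\bigoplus_{\ell=1}^L\mathbb F^{n_\ell\times k_\ell}.$$
For $X\in\mathcal V$ and $A\in\mathcal P$, put $XA=(X_1A_1,\dots,X_LA_L)$. The map $X\mapsto XA$ commutes with $G$. Given an invariant map $f$ from $\widehat{\mathcal V}$ to a Hilbert space and parameters $A^{(1)},\dots,A^{(N)}$, the *lift* of $f$ is
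$$F(X)=\big(f(XA^{(1)}),\dots,f(XA^{(N)})\big).\tag{1}$$
The construction in [8] is the case $k_1=\dots=k_L=1$. Since $d(XA,YA)\le\|A\|\,d(X,Y)$, the lift of a Lipschitz map is Lipschitz. Only the lower bound is at issue.

### 2.3. The Frenet Length and Examples

**Definition 1.** A *Frenet chain* of length $p$ in $V$ is a sequence of nonzero vectors $x_1,\dots,x_p$ such that
$$\mathbb Fx_{i+1}\subseteq\mathfrak g_{x_1,\dots,x_{i-1}}\,x_i\qquad(1\le i<p).$$
The *Frenet length* $\varphi(G,V)$ is the greatest length of such a chain. It is $0$ if $V=0$.

The definition is monotone. If $K\le G$ is closed and $U$ is $K$-isomorphic to a $K$-invariant $\mathbb F$-subspace of $V$, then $\varphi(K,U)\le\varphi(G,V)$.

**Proposition 1.** *Let $V\ne0$ and $\varphi=\varphi(G,V)$.*

1. *Every Frenet chain satisfies $\mathbb Fx_j\subseteq\mathfrak g_{x_1,\dots,x_{i-1}}x_i$ for all $i<j$.*
2. *$\varphi\le\dim_{\mathbb F}V$ and $C_{\mathbb F}\,\varphi(\varphi-1)\le2\dim G$.*
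3. *$\varphi=1+\max_{x\in V}\varphi(G_x,T_x)$.*
4. *Over $\mathbb R$, $\varphi=1$ if and only if $\mathfrak g$ acts trivially. Over $\mathbb C$, $\varphi=1$ if and only if $\mathfrak g$ acts by commuting operators.*

**Proof.** Put $S_i=\mathfrak g_{x_1,\dots,x_{i-1}}x_i$. This space is invariant under $G_{x_1,\dots,x_i}$ and contains $x_{i+1}$. Hence $S_{i+1}\subseteq S_i$, which gives part 1.

Skew-adjointness gives $S_i\perp x_i$, so by part 1 the lines $\mathbb Fx_i$ are pairwise orthogonal. Thus a chain has length $p\le\dim_{\mathbb F}V$, and
$$\dim\mathfrak g_{x_1,\dots,x_{i-1}}-\dim\mathfrak g_{x_1,\dots,x_i}=\dim_{\mathbb R}S_i\ge C_{\mathbb F}(p-i).$$
Summing over $i$ proves part 2.

By part 1, the chains starting at $x\ne0$ consist of $x$ followed by a chain for $(G_x,T_x)$. This is part 3.

The real case of part 4 is immediate. Let $\mathbb F=\mathbb C$. If $\xi,\eta\in\mathfrak g$ commute on $V$, then $\xi\eta$ is self-adjoint and $\langle\xi x,\eta x\rangle$ is real. So for a commutative action, no $\mathfrak gx$ contains a complex line. Otherwise the image of $\mathfrak g$ contains a copy of $\mathfrak{su}(2)$. Let $e$ be its raising operator and $x$ a highest weight vector of positive weight. For each $c\in\mathbb C$, the element $ce^*-\bar ce\in\mathfrak{su}(2)$ sends $x$ to $c\,e^*x$. Since $e^*x\ne0$, we get $\varphi\ge2$. $\square$

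**Example 1.** (Orthogonal and unitary groups) For $O(m)$ or $SO(m)$ on $\mathbb R^m$, and for $U(m)$ or $SU(m)$ on $\mathbb C^m$, the standard basis is a Frenet chain. Hence $\varphi=m$. The second inequality in Proposition 1(2) gives $\varphi\le m$ for *every* real representation of the first two groups and *every* complex representation of the last two.

**Example 2.** (Spherical harmonics) Let $SO(m)$, $m\ge2$, act on the real spherical harmonics of a fixed positive degree. A zonal harmonic $x$ is fixed by $SO(m-1)$, and $T_x$ is the standard representation of that subgroup. Proposition 1(3) and Example 1 give $\varphi=m$.

**Example 3.** (Unlabeled point clouds) The Frenet length depends only on the action of $\mathfrak g$. For $O(m)\times S_r$ acting on clouds of $r$ points in $\mathbb R^m$, it therefore equals $m$ for every $r$.

**Example 4.** (Tori) If $\mathfrak g$ is abelian, then $\mathfrak g_x$ annihilates $\mathfrak gx$. Hence $\varphi\le2$ over $\mathbb R$, while $\varphi=1$ over $\mathbb C$. Complex phase retrieval belongs to the latter case.

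## 3. Bi-Lipschitz Stability of the Lifting Framework for Compact Groups

### 3.1. The Exact Threshold

The *width condition* is
$$k_\ell\ge\min\{n_\ell,\varphi(G,V_\ell)\}\qquad\text{for every }\ell.\tag{W}$$

**Theorem 1.** *Suppose that (W) fails. For every finite Borel measure $\mu$ on $\mathcal P$ with finite second moment,*
$$\inf_{d(X,Y)>0}\frac{\int d(XA,YA)^2\,d\mu(A)}{d(X,Y)^2}=0 .$$
*In particular, no lift (1) of a Lipschitz map is bi-Lipschitz on $\mathcal V$.*

An invariant semi-algebraic set $\mathcal M$ has a semi-algebraic set of orbit representatives. Its real dimension does not depend on the choice, and we denote it by $\dim(\mathcal M/G)$. We call $\mathcal M$ a *cone* if it is closed under multiplication by positive scalars.

**Theorem 2.** *Suppose that (W) holds, and let $\mathcal M\subseteq\mathcal V$ be an invariant semi-algebraic set. Let $N\ge2\dim(\mathcal M/G)+1$. If $\mathcal M$ is a nonzero cone, $N\ge2\dim(\mathcal M/G)$ suffices. For all $(A^{(j)})_{j=1}^N$ outside a semi-algebraic subset of $\mathcal P^N$ of positive codimension, there is $\delta>0$ such that*
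$$\max_j\,d(XA^{(j)},YA^{(j)})\ge\delta\,d(X,Y)\qquad(X,Y\in\mathcal M).\tag{2}$$
*For these parameters, the lift of every injective $f$ is injective on $\mathcal M$, and the lift of every bi-Lipschitz $f$ is bi-Lipschitz on $\mathcal M$.*

Thus a bi-Lipschitz $f$ has a bi-Lipschitz lift to $\mathcal V$ if and only if (W) holds. The map $f$ need not be semi-algebraic. The set $\mathcal M$ may be singular and unbounded, whereas the stability theorem of [8] concerns finite unions of subspaces.

**Theorem 3.** *Fix $G$, the blocks $V_\ell$, and widths $k_\ell\ge\varphi(G,V_\ell)$. There are constants $c,C>0$, independent of the multiplicities $n_\ell$, with the following property. Let $N\ge C\sum_\ell n_\ell$, and let $A^{(1)},\dots,A^{(N)}$ have independent standard Gaussian entries. With probability at least $1-Ce^{-cN}$,*
$$c\,d(X,Y)^2\le\frac1N\sum_{j=1}^Nd(XA^{(j)},YA^{(j)})^2\le C\,d(X,Y)^2\qquad(X,Y\in\mathcal V).$$
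*In that event, the distortion of $F$ is at most $\sqrt{C/c}$ times that of $f$.*

### 3.2. Consequences

Theorems 1 and 2, with Proposition 1(4), determine the scope of the original framework.

**Corollary 1.** *Let all $k_\ell=1$ and let $f$ be bi-Lipschitz. A bi-Lipschitz lift to $\mathcal V$ exists if and only if, on each $V_\ell$ with $n_\ell\ge2$, the identity component of $G$ acts trivially (for $\mathbb F=\mathbb R$) or by commuting operators (for $\mathbb F=\mathbb C$).*

Examples 1 and 2 give the answer for the groups singled out in [8].

**Corollary 2.** *The conclusions of Theorems 2 and 3 hold with all $k_\ell=m$ for every real representation of $O(m)$ or $SO(m)$, and for every complex representation of $U(m)$. No smaller width works for all representations. For $SO(3)$ and nontrivial real irreducible blocks, (W) reads $k_\ell\ge\min\{n_\ell,3\}$.*

For a concrete case, let $O(m)$ or $U(m)$ act on $\mathbb F^{m\times n}$ with $n\ge m$. The map $Z\mapsto(Z^*Z)^{1/2}$ has distortion at most $\sqrt2$ on orbits ([9, Theorem 2.7], [14]). Therefore
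$$X\longmapsto\Big(\big(A^{(j)*}X^*XA^{(j)}\big)^{1/2}\Big)_{j=1}^N,\qquad A^{(j)}\in\mathbb F^{n\times k},$$
is never bi-Lipschitz when $k<m$. For $k=m$ fixed, Gaussian parameters give bounded distortion in dimension $O(n)$.

For $U(1)$ and the cone of $s$-sparse vectors, Theorem 2 gives stability at $N=4s-2$. This is the count at which Wang and Xu proved generic injectivity [15].

The next corollary answers the question in [10].

**Corollary 3.** *Let $V$ be real, $1\le k<n$, and $f$ bi-Lipschitz on $V^k$. Send $X\in V^n$ to the function $P\mapsto f(XP)$, viewed in $L^2$ of the orthonormal $n\times k$ frames with Haar measure. This map is bi-Lipschitz if and only if $k\ge\varphi(G,V)$. In that case its distortion exceeds that of $f$ by a factor bounded independently of $n$. In particular, $k=\dim V$ always suffices.*

**Remark 1.** For finite groups, injectivity of the lift on a finite union of subspaces implies stability there [8, Theorem 3]. This fails for compact groups even under (W). Let $U(1)$ act on $\mathcal M=\{x\in\mathbb C^3:x_2x_3=0\}$. The six numbers
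$$|x_1|,\quad|x_1\pm ix_2|,\quad|x_1\pm ix_3|,\quad|x_1+x_2+x_3|$$
determine $xx^*$ on $\mathcal M$. At $(1,\varepsilon,0)$ and $(1,0,\varepsilon)$ they differ by $O(\varepsilon^2)$, while the orbit distance is at least $\varepsilon$. Stability therefore needs a proof that does not pass through injectivity.

## 4. Proof of Theorem 1

Choose a block for which (W) fails, set all other blocks of $X$ and $Y$ to zero, and drop the index $\ell$. Then $n\ge k+1$, and there is a Frenet chain $x_1,\dots,x_k,w$.

Fix $A\in\mathbb F^{n\times k}$. Almost every tuple of row vectors $\lambda_1,\dots,\lambda_{k+1}\in\mathbb F^{1\times n}$ is linearly independent and is such that $\lambda_1A,\dots,\lambda_kA$ span the row space of $A$. By Fubini's theorem, we may fix an independent tuple that has this spanning property for $\mu$-almost every $A$. For small $\varepsilon>0$, put
$$\eta=\varepsilon^{2k+1},\qquad X_\varepsilon=\sum_{i=1}^k\varepsilon^ix_i\lambda_i,\qquad Y_\varepsilon=X_\varepsilon+\eta\,w\lambda_{k+1}.$$

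Choose $v$ with $\lambda_iv=0$ for $i\le k$ and $\lambda_{k+1}v=1$. Then $(Y_\varepsilon-gX_\varepsilon)v=\eta w$ for every $g$, so
$$d(X_\varepsilon,Y_\varepsilon)\ge\eta\,\|w\|/\|v\|.\tag{3}$$

Now let $A$ have the spanning property, and write $\lambda_{k+1}A=\sum_{i\le k}c_i\lambda_iA$. By Proposition 1(1), there are $\xi_i\in\mathfrak g_{x_1,\dots,x_{i-1}}$ with $\xi_ix_i=c_iw$. For $\xi=\sum_i\varepsilon^{-i}\xi_i$ we obtain
$$\xi X_\varepsilon A=\sum_{i\le j\le k}\varepsilon^{j-i}(\xi_ix_j)\lambda_jA=w\lambda_{k+1}A+O(\varepsilon).$$
Since $\eta^2\|\xi\|^2=O(\eta\varepsilon)$, it follows that $e^{\eta\xi}X_\varepsilon A=Y_\varepsilon A+O(\eta\varepsilon)$.

Thus $d(X_\varepsilon A,Y_\varepsilon A)/\eta\to0$ for $\mu$-almost every $A$. This ratio is bounded by the square-integrable function $\|w\lambda_{k+1}A\|$. Dominated convergence and (3) prove the first assertion. The second follows by taking $\mu$ to be a sum of point masses. $\square$

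## 5. Proofs of Theorem 2 and Theorem 3

Call $A\in\mathcal P$ *$\delta$-faithful* for a pair $(X,Y)$ if
$$\|(gX-Y)A\|\ge\delta\,\|gX-Y\|\qquad\text{for all }g\in G.$$
This implies $d(XA,YA)\ge\delta\,d(X,Y)$. Unlike the latter inequality, faithfulness can be established one block at a time. Both theorems follow from the next statement.

**Proposition 2.** *Assume (W). For every nonempty open set $B\subseteq\mathcal P$ there is $\delta>0$ such that every pair $X,Y\in\mathcal V$ has a $\delta$-faithful parameter in $B$.*

We use the standard facts on semi-algebraic choice and dimension [16,17], and the fact that compact linear groups are real algebraic [18]. Until the proof of Proposition 2, we work with a single block $V$.

### 5.1. A Heuristic Proof Sketch and Its Limitations

Let $\alpha(t)$ be a curve in $\mathbb F^n$, and take $\alpha,\alpha',\dots,\alpha^{(k-1)}$ as the columns of $A(t)$. Suppose that $g(t)XA(t)=YA(t)$ for all $t$. Then the curves $X\alpha$ and $Y\alpha$ have congruent jets of order $k-1$. If the congruence does not extend to all higher derivatives, differentiation produces tangent vectors to the orbit of $X$ whose first jets vanish. These lead to a Frenet chain of length $k+1$.

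This reasoning concerns exact equality for one pair. A failure of stability only gives approximate equality along a sequence $(X_\nu,Y_\nu)$. The spaces $\mathfrak gX_\nu$ then degenerate, and their limit need not be tangent to any orbit. We must describe these limits and show that they still produce an exact Frenet chain.

### 5.2. Limits of Tangent Spaces

For $P_1,\dots,P_q$ in a representation $W$, with $q\ge0$, put
$$\Lambda(P_1,\dots,P_q)=\sum_{s=1}^q\mathfrak g_{P_1,\dots,P_{s-1}}P_s .$$

**Lemma 1.** *Every sequence in $W$ has a subsequence $(X_\nu)$ with the following property. There are $P_1,\dots,P_q\in W$ such that, for any choice of $\xi_\nu\in\mathfrak g$, all cluster points of $(\xi_\nu X_\nu)$ lie in $\Lambda(P_1,\dots,P_q)$.*

**Proof.** We use induction on $\dim G$. Replacing $X_\nu$ by its component orthogonal to $\{X:\mathfrak gX=0\}$ does not change $\mathfrak gX_\nu$. If infinitely many of these components vanish, take $q=0$. Otherwise normalize them and pass to a subsequence with $X_\nu\to P_1$. Then $\mathfrak gP_1\neq0$, so $H=G_{P_1}$ has smaller dimension than $G$.

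Choose $g_\nu$ minimizing $\|g_\nu X_\nu-P_1\|$. A subsequence of $(g_\nu)$ converges to some $h\in H$. After replacing $g_\nu$ by $h^{-1}g_\nu$, we have $g_\nu\to1$. We may therefore replace $X_\nu$ by $g_\nu X_\nu$ without changing the possible cluster points. Minimality now gives
$$X_\nu=P_1+R_\nu,\qquad R_\nu\perp\mathfrak gP_1,\qquad R_\nu\to0.$$
Apply the induction hypothesis to $H$ and $(R_\nu)$, obtaining a subsequence and vectors $P_2,\dots,P_q$.

Write $\mathfrak g=\mathfrak m\oplus\mathfrak h$, and correspondingly $\xi_\nu=\zeta_\nu+\eta_\nu$. Then
$$\xi_\nu X_\nu=\zeta_\nu P_1+\zeta_\nu R_\nu+\eta_\nu R_\nu .$$
The last term is orthogonal to the $H$-invariant space $\mathfrak gP_1$, and $\zeta\mapsto\zeta P_1$ is injective on $\mathfrak m$. Projecting onto $\mathfrak gP_1$ shows that $\zeta_\nu$ is bounded along any subsequence on which $\xi_\nu X_\nu$ converges. Along it, $\zeta_\nu R_\nu\to0$. The limit is therefore an element of $\mathfrak gP_1$ plus a cluster point of $(\eta_\nu R_\nu)$. $\square$

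### 5.3. From Limit Spaces to Frenet Chains

Over $\mathbb C$, two real tangent spaces can together contain a complex line that neither contains alone. The following lemma will let us replace them by the tangent space of a single orbit.

**Lemma 2.** *Let $\mathbb F=\mathbb C$, $a\in V$, $u\in\mathfrak ga$ and $K=G_{a,u}$. There is $x\in V$, fixed by $K$, such that $\operatorname{span}_{\mathbb C}(\mathfrak g_au)$ is $K$-isomorphic to a subspace of $T_x$.*

**Proof.** Replace $G$ by its image, so that $\mathfrak g_{\mathbb C}=\mathfrak g+i\mathfrak g\subseteq\operatorname{End}(V)$. Choose $\beta\in\mathfrak g$ with $\beta a=u$. After averaging over $K$, we may assume that $\beta$ commutes with $K$. For $\varepsilon>0$, the vector $x=e^{i\varepsilon\beta}a$ is fixed by $K$.

Suppose that $\sigma\in\mathfrak g_{\mathbb C}$ annihilates $x$. For every $c\in\mathbb C$, the element $c\sigma^*-\bar c\sigma\in\mathfrak g$ sends $x$ to $c\,\sigma^*x$. Hence $\sigma^*x\in T_x$. Apply this to $\sigma=e^{i\varepsilon\beta}\eta^*e^{-i\varepsilon\beta}$ with $\eta\in(\mathfrak g_a)_{\mathbb C}$. Since $i\beta$ is self-adjoint, we obtain a complex-linear $K$-equivariant map
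$$\Theta_\varepsilon:(\mathfrak g_a)_{\mathbb C}\to T_x,\qquad\Theta_\varepsilon(\eta)=\frac1{2i\varepsilon}\,e^{-i\varepsilon\beta}\,\eta\,e^{2i\varepsilon\beta}a .$$
Because $\eta a=0$, these maps converge to $\Theta_0(\eta)=\eta u$ as $\varepsilon\to0$. A $K$-invariant complement of $\ker\Theta_0$ is isomorphic to $\operatorname{span}_{\mathbb C}(\mathfrak g_au)$. For small $\varepsilon$, the map $\Theta_\varepsilon$ is injective on that complement. $\square$

**Definition 2.** A *staircase* of height $k\ge1$ with $q$ levels for $(G,V)$ consists of a nonzero vector $w\in V$, closed subgroups $H_{s,i}\le G$, and vectors $b_{s,i}\in V$, for $1\le s\le q$ and $1\le i\le k$. With
$$S_{s,i}=\sum_{r\le s}\mathfrak h_{r,i}\,b_{r,i},$$
we require:

- **(S1)** If $(r,j)$ strictly precedes $(s,i)$ lexicographically, then $H_{s,i}$ lies in $H_{r,j}$ and fixes $b_{r,j}$.
- **(S2)** $\operatorname{span}_{\mathbb F}S_{s,i+1}\subseteq S_{s,i}$ for all $s$ and all $i<k$.
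- **(S3)** $\mathbb Fw\subseteq S_{q,k}$.

A staircase of height $0$ is just a nonzero vector.

**Lemma 3.** *If $(G,V)$ has a staircase of height $k$, then $\varphi(G,V)\ge k+1$.*

**Proof.** We use induction on $q+k$. Height $0$ is clear. For $k\ge1$, condition (S3) forces $q\ge1$. By monotonicity we may assume that $G=H_{1,1}$. Put $a=b_{1,1}$, so that $S_{1,1}=\mathfrak ga$ and all the other groups lie in $G_a$. There is an orthogonal decomposition into $G_a$-invariant $\mathbb F$-subspaces
$$V=T_a\oplus U\oplus R,\qquad T_a\oplus U=\operatorname{span}_{\mathbb F}(\mathfrak ga).$$
In each case below, we discard some indices and apply an $\mathbb F$-linear projection that commutes with the remaining groups. This preserves (S1). The new sums are the projections of the old ones, so (S2) and (S3) are preserved as well.

*Case 1: $w$ has a nonzero component in $R$.* Projection onto $R$ annihilates every $S_{1,i}$. The indices $s\ge2$ therefore give a staircase of height $k$ with fewer levels, and induction applies.

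*Case 2: $w$ has a nonzero component in $T_a$.* Project onto $T_a$ and keep the indices $i\ge2$. The result is a staircase of height $k-1$ for $(G_a,T_a)$. Thus $\varphi(G_a,T_a)\ge k$, and Proposition 1(3) gives the conclusion.

*Case 3: $w\in U$.* Over $\mathbb R$ we have $U=0$, so here $\mathbb F=\mathbb C$. Write $\mathrm i$ for the imaginary unit. Let $\pi$ be the projection onto $U$, and put $E=\pi(\mathfrak ga)=\mathfrak ga\cap U$. Maximality of $T_a$ gives the real direct sum $U=E\oplus\mathrm iE$. Let $\operatorname{Im}:U\to E$ be the associated imaginary part, which commutes with $G_a$.

Put $E_1=0$. For $s\ge2$, put
$$u_s=\operatorname{Im}\pi b_{s,1},\qquad E_s=\sum_{2\le r\le s}\mathfrak h_{r,1}u_r .$$
Then $\pi S_{s,1}=E\oplus\mathrm iE_s$. The largest complex subspace of this space is $U_s=E_s\oplus\mathrm iE_s$. By (S2) and (S3),
$$\pi S_{s,i}\subseteq U_s\quad(i\ge2),\qquad w\in U_q.\tag{4}$$

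Let $s\ge2$ be minimal with $w\in U_s$, and let $K$ be the stabilizer of $b_{s,1}$ in $H_{s,1}$. By (S1), both $U_{s-1}$ and $U_s$ are $K$-invariant. Let $U'$ be the orthogonal complement of $U_{s-1}$ in $U_s$.

Projection onto $U'$ does not annihilate $w$. By (4), it annihilates $S_{s-1,i}$ for $i\ge2$. The groups $H_{r,i}$ with $r\ge s$ and $i\ge2$ lie in $K$. These indices therefore give a staircase of height $k-1$ for $(K,U')$, and so $\varphi(K,U')\ge k$.

The $K$-module $U'$ is a quotient of $\operatorname{span}_{\mathbb C}(\mathfrak h_{s,1}u_s)$. By complete reducibility, it embeds in $\operatorname{span}_{\mathbb C}(\mathfrak g_au_s)$. Moreover, $u_s\in\mathfrak ga$ and $K\le G_{a,u_s}$. Lemma 2 gives a vector $x$, fixed by $K$, such that $U'$ embeds in $T_x$. Hence
$$\varphi(G,V)\ge1+\varphi(G_x,T_x)\ge1+\varphi(K,U')\ge k+1.\qquad\square$$

We now extract staircases from the spaces of Lemma 1. Fix a basis $v_0,\dots,v_{n-1}$ of $\mathbb F^n$ and put
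$$\alpha(t)=\sum_{i=0}^{n-1}\frac{t^i}{i!}v_i\qquad(t\in\mathbb F).\tag{5}$$
For each $t$, the vectors $\alpha(t),\dots,\alpha^{(n-1)}(t)$ form a basis. For a real subspace $\Lambda\subseteq V^n$, define
$$\begin{aligned}K_i(\Lambda,t)&=\{Z\in\Lambda:Z\alpha^{(r)}(t)=0\text{ for }0\le r<i\},\\ S_i(\Lambda,t)&=\{Z\alpha^{(i-1)}(t):Z\in K_{i-1}(\Lambda,t)\}.\end{aligned}$$
Then $\dim\Lambda=\sum_{i=1}^n\dim S_i(\Lambda,t)$.

Write $\partial_c$ for the real directional derivative in the direction $c\in\mathbb F$. If $i\ge1$ and a smooth family $Z(t)$ satisfies $Z(t)\alpha^{(r)}(t)=0$ for all $r<i$, differentiation gives
$$(\partial_cZ)\alpha^{(r)}=0\quad(r<i-1),\qquad(\partial_cZ)\alpha^{(i-1)}=-c\,Z\alpha^{(i)}.\tag{6}$$

**Lemma 4.** *Let $\Lambda=\Lambda(P_1,\dots,P_q)\subseteq V^n$ and $1\le j\le n$. If $S_j(\Lambda,t)$ contains an $\mathbb F$-line for all $t$ in a nonempty open set, then $\varphi(G,V)\ge j+1$.*

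**Proof.** Put $\Lambda_s=\Lambda(P_1,\dots,P_s)$ and $H_s=G_{P_1,\dots,P_s}$, with $H_0=G$. The space $\Lambda_s$ is $H_s$-invariant. By semicontinuity of rank, the given open set contains a point $t$ near which all the spaces $K_i(\Lambda_s,\cdot)$ have constant dimension. Fix such a point.

Every element of $K_i(\Lambda_s,t)$ extends to a smooth local section of $K_i(\Lambda_s,\cdot)$. The derivatives of this section lie in $\Lambda_s$. Hence (6) gives
$$\operatorname{span}_{\mathbb F}S_{i+1}(\Lambda_s,t)\subseteq S_i(\Lambda_s,t).\tag{7}$$

Fix $s\ge1$, abbreviate $S_i'=S_i(\Lambda_{s-1},t)$, and put
$$C=\{Z\in V^n:Z\alpha^{(i-1)}(t)\perp S_i'\text{ for }1\le i\le n\}.$$
For a nonzero $Z\in\Lambda_{s-1}$, the first nonzero vector $Z\alpha^{(i-1)}(t)$ lies in $S_i'$. Thus $C\cap\Lambda_{s-1}=0$. Counting dimensions gives $V^n=\Lambda_{s-1}\oplus C$, and both summands are $H_{s-1}$-invariant.

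Let $\widetilde P_s$ be the $C$-component of $P_s$. It is fixed by $H_s$, and $\Lambda_s=\Lambda_{s-1}+\mathfrak h_{s-1}\widetilde P_s$. Define
$$b_{s,i}=\widetilde P_s\,\alpha^{(i-1)}(t),\qquad H_{s,i}=(H_{s-1})_{b_{s,1},\dots,b_{s,i-1}}.$$
Since $H_s$ fixes every $b_{s,i}$, condition (S1) holds.

We claim that
$$S_i(\Lambda_s,t)=S_i'+\mathfrak h_{s,i}\,b_{s,i}.\tag{8}$$
The inclusion $\supseteq$ is immediate. Conversely, suppose that $Z+\eta\widetilde P_s\in K_{i-1}(\Lambda_s,t)$, with $Z\in\Lambda_{s-1}$ and $\eta\in\mathfrak h_{s-1}$. Consider the equations
$$Z\alpha^{(r-1)}(t)+\eta b_{s,r}=0,\qquad r=1,\dots,i-1,$$
in order. At each step, the first term lies in $S_r'$ by the preceding steps. The second is orthogonal to $S_r'$, because $b_{s,r}\perp S_r'$ and $S_r'$ is $H_{s-1}$-invariant. So both terms vanish. Therefore $Z\in K_{i-1}(\Lambda_{s-1},t)$ and $\eta\in\mathfrak h_{s,i}$, which proves (8).

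By (8), the sums in Definition 2 are $S_{s,i}=S_i(\Lambda_s,t)$. Now (7) is (S2), and the hypothesis is (S3) at height $j$. Lemma 3 applies. $\square$

### 5.4. Existence of Faithful Parameters

We need Puiseux's theorem with parameters [19], in the following local form.

> Let $I$ be an open Euclidean ball and $h:(0,1)\times I\to\mathbb R$ a semi-algebraic function. There are a ball $I'\subseteq I$, a number $\tau_0>0$ and integers $p\ge1$ and $r$ such that $\tau^{-r}h(\tau^p,t)$ extends real-analytically from $(0,\tau_0)\times I'$ to $(-\tau_0,\tau_0)\times I'$.

After shrinking the ball repeatedly, one value of $p$ serves any finite list of functions.

**Proof of Proposition 2.** The set $B$ contains a product of open sets. A parameter that is $\delta$-faithful in every block is $\delta$-faithful. It therefore suffices to treat one block.

If $k\ge n$, then $B$ contains a matrix of rank $n$, and we take $\delta$ to be its $n$-th singular value. Assume that $\varphi(G,V)\le k<n$. Choose the basis in (5) so that $[v_0\,|\cdots|\,v_{k-1}]\in B$. Then
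$$A(t)=[\alpha(t)\,|\cdots|\,\alpha^{(k-1)}(t)]$$
lies in $B$ for all $t$ in some open ball $I\subseteq\mathbb F$.

Suppose that the conclusion fails. For each $\varepsilon\in(0,1)$ there is then a pair for which no $A(t)$, $t\in I$, is $\varepsilon$-faithful. Identify $G$ with its image on $V$. Semi-algebraic choice provides semi-algebraic maps $\varepsilon\mapsto(X_\varepsilon,Y_\varepsilon)$ and $(\varepsilon,t)\mapsto g(\varepsilon,t)\in G$ such that
$$\|\Delta(\varepsilon,t)A(t)\|<\varepsilon\|\Delta(\varepsilon,t)\|,\qquad\Delta(\varepsilon,t)=g(\varepsilon,t)X_\varepsilon-Y_\varepsilon .\tag{9}$$
In particular, $\Delta$ never vanishes.

Apply Puiseux's theorem to the coordinates of $g$ and $\Delta$, shrinking $I$. Since $g$ is bounded, $g(\tau^p,t)$ is analytic across $\tau=0$, with some value $g_0(t)\in G$ there. Let $r$ be the largest integer for which
$$M(\tau,t)=\tau^{-r}\Delta(\tau^p,t)$$
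is analytic across $\tau=0$. Then $M_0(t)=M(0,t)$ is not identically zero, and (9) gives $M_0(t)A(t)=0$.

Apply Lemma 1 to the points $X_{\tau^p}$ along a sequence $\tau\downarrow0$, and let $\Lambda$ be the resulting space. Neither $X_{\tau^p}$ nor $Y_{\tau^p}$ depends on $t$, so
$$g^{-1}\partial_cM=\tau^{-r}(g^{-1}\partial_cg)X_{\tau^p}\in\mathfrak gX_{\tau^p}.$$
The left side converges as $\tau\to0$. Consequently,
$$g_0(t)^{-1}\partial_cM_0(t)\in\Lambda\qquad(t\in I,\ c\in\mathbb F).\tag{10}$$

Let $j$ be the least index for which $M_0\alpha^{(j)}$ is not identically zero. Then $k\le j\le n-1$. On some nonempty open subset of $I$, the vector
$$w(t)=g_0(t)^{-1}M_0(t)\alpha^{(j)}(t)$$
is nonzero. By (6), the element in (10) lies in $K_{j-1}(\Lambda,t)$ and sends $\alpha^{(j-1)}(t)$ to $-c\,w(t)$. Hence $\mathbb Fw(t)\subseteq S_j(\Lambda,t)$ on that subset. Lemma 4 gives $\varphi(G,V)\ge j+1>k$, a contradiction. $\square$

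### 5.5. Generic Parameters

We return to several blocks and assume (W). The set
$$\Sigma=\{(X,Y,\delta,A):\delta>0,\ A\text{ is not }\delta\text{-faithful for }(X,Y)\}$$
is semi-algebraic. Membership in it is therefore determined by the signs of finitely many real polynomials $p_1,\dots,p_a$.

For $\theta=(X,Y,\delta)$, let $Q_\theta$ be the product of those polynomials $p_i(\theta,\cdot)$ that are not identically zero, scaled to have coefficient norm one. An empty product is $1$. The map $\theta\mapsto Q_\theta$ is semi-algebraic, with values in the unit sphere of a fixed finite-dimensional space of polynomials. On a ball where $Q_\theta$ has no zero, either every parameter is $\delta$-faithful for $(X,Y)$ or none is.

**Lemma 5.** *Let $\theta_\nu=(X_\nu,Y_\nu,\delta_\nu)$ satisfy $\delta_\nu\to0$ and $Q_{\theta_\nu}\to Q$. If $Q(A)\ne0$, then $A$ is $\delta_\nu$-faithful for $(X_\nu,Y_\nu)$ for all large $\nu$.*

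**Proof.** Choose a closed ball around $A$ on which $Q$ has no zero. For large $\nu$, the polynomial $Q_{\theta_\nu}$ has no zero on this ball, and by Proposition 2 the ball contains a $\delta_\nu$-faithful parameter. All of its points are then $\delta_\nu$-faithful. $\square$

**Proof of Theorem 2.** Let $\mathcal M_0$ be a semi-algebraic set of orbit representatives, and put $\Omega=\mathcal M_0\times\mathcal M_0$. If $\mathcal M$ is a nonzero cone, choose $\mathcal M_0$ to be a cone and intersect $\Omega$ with the unit sphere. In both cases $\dim\Omega<N$, and it suffices to prove (2) on $\Omega$.

The set
$$\Gamma=\{(Q_{(X,Y,\delta)},\delta):(X,Y)\in\Omega,\ \delta>0\}$$
has dimension at most $\dim\Omega+1$. Its frontier $\overline\Gamma\setminus\Gamma$ has strictly smaller dimension [16, Proposition 2.8.13]. Hence
$$\mathcal Q=\{Q:(Q,0)\in\overline\Gamma\}$$
has dimension at most $\dim\Omega$.

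Put $D=\dim_{\mathbb R}\mathcal P$. Let $\mathcal E\subseteq\mathcal P^N$ consist of the tuples whose members are all zeros of a single $Q\in\mathcal Q$. Every such $Q$ is a nonzero polynomial, so
$$\dim\mathcal E\le\dim\Omega+N(D-1)<ND .$$

Suppose that (2) fails for a tuple $(A^{(j)})$ and every $\delta>0$. For each $\nu$ there is then a pair in $\Omega$ for which none of the $A^{(j)}$ is $(1/\nu)$-faithful. A subsequence of the associated polynomials converges to some $Q\in\mathcal Q$. By Lemma 5, $Q$ vanishes at every $A^{(j)}$. The tuple therefore lies in $\mathcal E$. This proves (2) outside $\mathcal E$, and the assertions about $f$ follow from (2). $\square$

### 5.6. Gaussian Parameters

**Lemma 6.** *In the setting of Theorem 3, there is $\delta>0$, independent of the multiplicities, such that for each pair $(X,Y)$ a Gaussian parameter is $\delta$-faithful with probability at least $3/4$.*

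**Proof.** First fix the multiplicities. If no $\delta$ works, choose pairs for which a Gaussian parameter fails to be $(1/\nu)$-faithful with probability greater than $1/4$. Pass to a subsequence on which the associated polynomials converge. The limit is nonzero almost everywhere. By Lemma 5 and dominated convergence, the failure probabilities tend to zero, a contradiction.

For arbitrary multiplicities, put $r_\ell=\min\{n_\ell,2\dim_{\mathbb F}V_\ell\}$. The rows of $X_\ell$ and $Y_\ell$ lie in a common subspace of dimension $r_\ell$. We can thus write
$$X_\ell=X_\ell'R_\ell,\qquad Y_\ell=Y_\ell'R_\ell,$$
where $R_\ell\in\mathbb F^{r_\ell\times n_\ell}$ has orthonormal rows. With $RA=(R_\ell A_\ell)_\ell$,
$$A\text{ is }\delta\text{-faithful for }(X,Y)\iff RA\text{ is }\delta\text{-faithful for }(X',Y').\tag{11}$$
The parameter $RA$ is again standard Gaussian. Only finitely many tuples $(r_\ell)$ occur, so one $\delta$ works for all of them. $\square$

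**Proof of Theorem 3.** Put $n=\sum_\ell n_\ell$ and fix $\delta$ from Lemma 6. Consider the family, indexed by pairs $(X,Y)$, of sets of $\delta$-faithful parameters. By (11), it lies in a family with $O(n)$ real parameters $(X',Y',R)$. Membership is given by a fixed Boolean combination of boundedly many polynomial inequalities of bounded degree. These are obtained by substituting $RA$ into the description of $\Sigma$ for the multiplicities $(r_\ell)$.

A family with $b$ real parameters, defined by $a$ polynomial inequalities of degree at most $e$, has VC dimension $O(b\log(2ae))$ [20]. Our family therefore has VC dimension $O(n)$.

For $N$ samples and a family of VC dimension $v$, the expected maximal difference between empirical frequency and probability is $O(\sqrt{v/N})$ [21, Section 8.3]. Here this is at most $1/8$ once $N\ge Cn$. By the bounded differences inequality, the maximal difference is at most $1/4$ with probability at least $1-e^{-N/32}$. In that event, every pair has at least $N/2$ faithful parameters. This gives the lower bound with constant $\delta^2/2$.

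For the upper bound, the Gaussian matrix $[A_\ell^{(1)}|\cdots|A_\ell^{(N)}]$ has operator norm $O(\sqrt{n_\ell}+\sqrt{Nk_\ell})=O(\sqrt N)$ with probability at least $1-2e^{-N}$ [21, Section 4.4]. Apply this in each block to $gX-Y$, where $g$ realizes $d(X,Y)$. $\square$

**Proof of Corollary 3.** Necessity follows from Theorem 1. Let $k\ge\varphi(G,V)$, and write a Gaussian matrix as $A=P(A^*A)^{1/2}$, so that $P$ is Haar distributed. By Markov's inequality, $\|A\|^2\le4nk$ with probability at least $3/4$. Lemma 6 then shows that, for any given pair, $P$ is $\delta/(2\sqrt{nk})$-faithful with probability at least $1/2$. Also, $\mathbb E\|ZP\|^2=(k/n)\|Z\|^2$ for every $Z\in V^n$. Therefore
$$\frac{\delta^2}{8nk}\,d(X,Y)^2\le\mathbb E\,d(XP,YP)^2\le\frac kn\,d(X,Y)^2 .$$
The distortion increases by a factor of at most $2\sqrt2\,k/\delta$. $\square$

## 6. Conclusions and Discussion

Whether a bi-Lipschitz invariant can be lifted stably is decided by one integer for each block, its Frenet length. This integer depends only on the Lie algebra action. It explains why width one succeeds for finite groups and for complex phase retrieval, and why it fails for matrix phase retrieval. It also shows that a fixed compact group needs only bounded width, however large its representations are.

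The theorems transfer an invariant from the reduced space and do not construct one there. Three further questions remain. The constants in Theorem 3 are obtained by contradiction, and we have not estimated how they depend on the representation. The number of parameters in Theorem 2 is not optimal in general. Finally, orbit separation alone can require a smaller width than $\varphi$. For the standard representation, $O(m)$ needs width one while $SO(m)$ needs width $m$, so an exact criterion for separation must also involve the component group.
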